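# Small-radius limit laws for the minimizer selected by non-monotone trust-region gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** non-monotone algorithms, trust regions, non-isolated minimizers.

## Abstract

This paper determines the point to which Toint's non-monotone trust-region algorithms converge when the minimizers form a smooth nondegenerate manifold. The model Hessian is a fixed, small, positive multiple of the identity, the largest eigenvalue of the true Hessian is simple, and the maximal radius tends to zero. With a fixed finite memory, the limit is the end of the steepest-descent path. With infinite memory, outside a set of starting points of vanishing probability, the iterates continue along the manifold on a descent curve for that eigenvalue. Provided this curve exists long enough, they stop at an explicit point fixed by the initial objective value and the acceptance threshold. On a hypersurface of minimizers, the adaptive variant stops at an asymptotically random point, whose law we compute.

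## 1 Introduction

We study non-monotone trust-region methods for the problem

$$\min_{x\in\mathbf R^n} f(x),\tag{1.1}$$

where $f$ is smooth and its minimizers form a manifold, as happens when a model has more parameters than the data determine. These minimizers have the same objective value, but they may differ greatly in *sharpness*, the largest eigenvalue of the Hessian.

Following the linesearch of Grippo *et al.* (1986) and the trust-region method of Deng *et al.* (1993), Toint (1994) proposed comparing the decrease achieved since a reference iterate with the sum of the decreases predicted since then. In his experiments, keeping the starting point as reference forever worked surprisingly well. Concerned that this gives too much weight to that point, he also designed an adaptive rule for resetting the reference.

His test has a particular feature. When the iterates first reach the minimizers, the achieved decrease may greatly exceed the required one, and the surplus remains available although there is nothing left to minimize. We ask what becomes of this surplus, and whether it changes the point that the algorithm returns. For small scalar model Hessians and small radii, we show that the infinite-memory algorithm spends all of it on reducing the sharpness, at an explicit rate of exchange.

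The closest earlier work is that of Arora *et al.* (2022). They showed that normalized gradient descent oscillates across the manifold while drifting along the curve (2.4) below, which is theirs. That method has no acceptance test and does not converge. Their theorem also needs periodic injections of noise and a hypothesis on the trajectory. Wen *et al.* (2022) and Bartlett *et al.* (2023) study related drifts for sharpness-aware minimization. Fox *et al.* (2024) observed edge-of-stability behaviour in non-monotone linesearches, and Rebjock and Boumal (2023) analyze monotone trust regions near non-isolated minimizers.

Our contribution consists of the stopping laws, together with a drift theorem for the trust-region step that needs neither noise nor a hypothesis on the trajectory. We do not settle the noise-free problem for normalized gradient descent itself.

Section 2 describes the algorithms and assumptions. Section 3 treats prescribed memory and Section 4 the adaptive rule. Conclusions follow in Section 5, and the proofs are in the appendix.

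## 2 Three algorithms and two flows

### 2.1 The algorithms

Norms are Euclidean, $g=\nabla f$ and $g_k=g(x_k)$. For a fixed $\beta>0$ we use the model

$$m_k(x_k+s)=f(x_k)+\langle g_k,s\rangle+\tfrac12\beta\|s\|^2.$$

**Step 0: Initialization.** Choose $x_0$, a maximal radius $\Delta$, and constants $\eta_1\in(0,1)$ and $0<\gamma_1\le\gamma_2<1$. Set $\Delta_0=\Delta$, $\sigma_0=0$ and $k=0$.

**Step 1: Step calculation.** Stop if $g_k=0$. Otherwise minimize the model in the trust region, which gives

$$s_k=-\frac{g_k}{\max[\|g_k\|/\Delta_k,\ \beta]},\qquad d_k=m_k(x_k)-m_k(x_k+s_k).\tag{2.1}$$

**Step 2: Acceptance.** Given a reference index $r(k)\le k$, compute

$$\rho_k=\max\left[\frac{f(x_{r(k)})-f(x_k+s_k)}{\sigma_k-\sigma_{r(k)}+d_k},\ \frac{f(x_k)-f(x_k+s_k)}{d_k}\right].\tag{2.2}$$

If $\rho_k\ge\eta_1$, the iteration is *successful*: set $x_{k+1}=x_k+s_k$ and $\sigma_{k+1}=\sigma_k+d_k$. Otherwise leave both unchanged.

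**Step 3: Radius update.** Choose $\Delta_{k+1}\in[\Delta_k,\Delta]$ after a success, and $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$ otherwise. Increase $k$ and return to Step 1.

The three algorithms of Toint (1994) differ in their reference.

- **BTR**, the monotone method, uses $r(k)=k$.
- **NMTR1** uses the highest point among the current iterate and the $p$ accepted iterates before it. Thus $p=0$ gives BTR, and $p=\infty$ gives $r(k)=0$.
- **NMTR2** starts with reference $x_0$. Call an iterate a *record* if its value is lower than all earlier ones. When the number of successful iterations since the last record reaches $h$, the reference becomes the highest iterate from that record onwards.

The 1994 report prints the first denominator in (2.2) without $d_k$. We include this term, as its Lemma 1 requires and as Conn *et al.* (2000, Section 10.1) do.

Until their first rejection, all three algorithms iterate the map

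$$G(x)=x-\frac{g(x)}{\max[\|g(x)\|/\Delta,\ \beta]}.\tag{2.3}$$

### 2.2 The manifold of minimizers

We assume the following.

**AS.1** The function $f$ is $C^\infty$. The set $\Gamma$ is a smooth embedded submanifold of codimension $q$, with $1\le q<n$, consisting of local minimizers at which $f=0$.

**AS.2** For $y\in\Gamma$, the matrix $A(y)=\nabla^2f(y)$ has rank $q$, and its largest eigenvalue $\lambda(y)$ is simple.

**AS.3** The smallest positive eigenvalue $\mu(y)$ of $A(y)$ exceeds $2\beta$.

Let $\Phi(x)$ be the limit of the steepest-descent path $\dot x=-g(x)$ started at $x$. The basin where this limit exists and belongs to $\Gamma$ is open, and $\Phi$ is $C^2$ on it (Falconer, 1983; see also Arora *et al.*, 2022).

The second flow lives on $\Gamma$. Writing $\nabla_\Gamma$ for the tangential gradient, it is

$$\dot Y=-\tfrac14\nabla_\Gamma\log\lambda(Y),\qquad Y(0)=\Phi(x_0).\tag{2.4}$$

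We define a function $\Sigma$ and a time $T$ by

$$\Sigma(t)=f(x_0)+\frac12\int_0^t\big[\lambda(Y(t'))-\beta\big]\,dt',\qquad \eta_1\Sigma(T)=f(x_0).\tag{2.5}$$

Let $\mathcal U$ be the open set of points $x_0\notin\Gamma$ in the basin for which $Y$ exists long enough to define $T$. If $\lambda$ has compact sublevel sets on $\Gamma$, this last requirement is automatic.

All limits are taken as $\Delta\to0$. We say that $x_0$ is *random* if it is drawn from a fixed probability density on $\mathcal U$. This is the only source of randomness.

## 3 The limit point of Algorithms BTR and NMTR1

We first describe the iteration in the absence of rejections.

**Theorem 1** *Assume AS.1–AS.3, let $x_0$ be random, and set $x_k=G^k(x_0)$. For each $\epsilon>0$, with probability tending to one,*

$$\|x_k-Y(k\Delta^2)\|+\Big|\sum_{j<k}d_j-\Sigma(k\Delta^2)\Big|\le\epsilon\quad\text{whenever }\ \epsilon\le k\Delta^2\le T.$$

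The acceptance test decides where this motion ends.

**Theorem 2** *Assume AS.1–AS.3 and let $x_0$ be random. Let the memory $p=p(\Delta)$ satisfy $p\Delta^2\to\tau\in[0,\infty]$. For each $\epsilon>0$, with probability tending to one, the iterates of NMTR1 converge to a point $x_\infty\in\Gamma$ such that*

$$\big\|x_\infty-Y(\min[\tau,T])\big\|\le\epsilon.$$

*If $\tau=0$, this holds for every $x_0\in\mathcal U$ and all sufficiently small $\Delta$.*

Some comments are in order.

1. BTR and every fixed finite memory select $\Phi(x_0)$, while infinite memory selects $Y(T)$. The latter point is strictly flatter unless $\Phi(x_0)$ is critical for $\lambda$ on $\Gamma$. Reaching it takes about $T/\Delta^2$ iterations.

2. The starting point matters through its height as well as through $\Phi(x_0)$. Moving $x_0$ up its own steepest-descent path increases $T$.

3. The threshold $\eta_1$ acts as a regularization parameter, while the choices in Step 3 have no effect on the limit. If $\lambda$ has compact sublevel sets, then $T\to\infty$ as $\eta_1\to0$, and $Y(T)$ approaches the critical set of $\lambda$.

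As an illustration, take $f(a,b)=\frac12\exp(a)\,b^2$. Steepest descent from $(a_0,b_0)$ ends at sharpness $\lambda_0=\exp(a_0-b_0^2/4)$. Infinite memory selects the sharpness $\lambda_*$ given by

$$\lambda_0-\lambda_*-\beta\log\frac{\lambda_0}{\lambda_*}=\frac{1-\eta_1}{2\eta_1}\,f(x_0),$$

provided this equation has a root in $(2\beta,\lambda_0)$.

## 4 The limit point of the adaptive Algorithm NMTR2

One might expect NMTR2 to reset its reference as soon as the iterates oscillate. It need not, because the drift itself can produce a record at every second iteration.

Write $\lambda_0=\lambda(Y(0))$. For $\psi\in[0,1]$, let $T_\psi$ be the first $t\in[0,T]$ such that

$$\lambda(Y(t))-\psi\sqrt{\lambda_0\,\lambda(Y(t))}\le2\beta,\tag{4.1}$$

with $T_\psi=T$ if there is none.

**Theorem 3** *Assume AS.1–AS.3 with $q=1$, fix $h\ge2$, and let $x_0$ be random. With probability tending to one, the iterates of NMTR2 converge to a point $x_\infty\in\Gamma$. The pair $(x_0,x_\infty)$ converges in distribution to $(x_0,Y(T_U))$, where $U$ is uniform on $[0,1]$ and independent of $x_0$.*

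The limiting sharpness is therefore

$$\max\left[\lambda(Y(T)),\ \min\Big[\lambda_0,\ \tfrac14\big(U\sqrt{\lambda_0}+\sqrt{U^2\lambda_0+8\beta}\,\big)^2\Big]\right].$$

For small $\beta$, NMTR2 multiplies the sharpness by about $U^2$, unless its surplus runs out first. This law does not depend on $h$, and the randomness persists however concentrated the fixed density of $x_0$ may be.

The mechanism is as follows. The iterates alternate between distances $\zeta\Delta$ and $(1-\zeta)\Delta$ on the two sides of $\Gamma$. The quantity $\lambda(1-2\zeta)^2$ is nearly conserved, so the oscillation grows more lopsided as $\lambda$ falls. Records cease when the step from the lower point no longer reaches the trust-region boundary.

## 5 Conclusions

In the setting of Section 2, the rule for choosing the reference determines which solution is computed.

1. Fixed finite memory returns the end of the steepest-descent path.
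2. Infinite memory returns the point $Y(T)$ specified by (2.5).
3. On a hypersurface, the adaptive rule returns a random point of the arc between these two.

These results are asymptotic, and we have not tested numerically how small $\Delta$ must be. They concern a model that underestimates curvature, and say nothing about Newton models. The case $\beta=0$, and NMTR2 in higher codimension, are left open.

## Appendix: Asymptotic theory for Algorithms NMTR1 and NMTR2

Every density on $\mathcal U$ is a countable mixture of densities supported in closed balls of $\mathcal U$. We may thus restrict $x_0$ to one such ball $B$. Let $\Gamma_0$ be a compact neighbourhood in $\Gamma$ of the corresponding arcs $Y([0,T])$.

In a thin compact tube $\mathcal T$ over $\Gamma_0$, write $x=y+z$, where $y=y(x)$ is the nearest point of $\Gamma$. There $\sqrt f$, $\|g\|$ and $\|z\|$ are comparable. We denote by $\Pi$ the projector onto the tangent space $\ker A$, and by $v$ a unit eigenvector of $A$ for $\lambda$.

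The number $L\ge1$ bounds $\|\nabla^2f\|$ on a ball containing all points considered. The positive constants $c$ and $C$ vary from line to line and do not depend on $\Delta$, which is always taken small enough.

### A.1 Motion along the manifold

We first show that motion along $\Gamma$ must be paid for in predicted decrease.

**Lemma 4** *Let $x=y+z\in\mathcal T$ and $s=-tg(x)$, with $0<t\le1/\beta$ and $\|s\|\le\Delta$. Let $d$ be the model decrease. Then*

$$y(x+s)-y=-\tfrac t2\,\Pi\nabla^3f(y)[z,z]+O(t\|z\|^3),\tag{A.1}$$

$$\|y(x+s)-y\|\le Cd,\qquad f(x+s)\le\max[f(x),C\Delta^2].\tag{A.2}$$

**Proof.** Since $\Pi A=0$, Taylor's formula shows that $\Pi s$ has the expansion (A.1). The point $x+s-\Pi s$ projects onto $y$, and between this point and $x+s$ the projection has derivative $\Pi+O(\|z\|)$. This proves (A.1). The first part of (A.2) follows because $d\ge t\|g\|^2/2$.

If $\|g\|\ge L\Delta$, the step decreases $f$. Otherwise $x$ and $x+s$ are both within $C\Delta$ of $\Gamma$. □

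Define $\Psi_k=f(x_k)+\eta_1\sigma_k$. The test (2.2) gives

$$\Psi_{k+1}\le\max[\Psi_{r(k)},\Psi_k],\quad\text{and hence}\quad\Psi_k\le f(x_0).\tag{A.3}$$

**Lemma 5** *Suppose that $x_K\in\mathcal T$, with $y_K$ bounded away from $\Gamma\setminus\Gamma_0$. Suppose also that $\Psi_j\le\eta_1\sigma_K+\epsilon$ for $j=K$ and for every $j<K$ used as a reference from iteration $K$ onwards. If $\epsilon$ is small, the iterates converge to a point of $\Gamma$ within $C\epsilon$ of $y_K$.*

**Proof.** By (A.3), $f(x_k)+\eta_1(\sigma_k-\sigma_K)\le\epsilon$ for all $k\ge K$. While the iterates lie in $\mathcal T$, Lemma 4 gives $\|y_k-y_K\|\le C\epsilon$ and $\|z_k\|\le C\sqrt\epsilon$. The next iterate therefore also lies in $\mathcal T$. Hence $\sigma_k$ is bounded and $y_k$ converges.

Since $d_k\ge\frac12\|g_k\|\|s_k\|\ge\frac\beta2\|s_k\|^2$, a successful step changes $f$ by at most $Cd_k$. So $f(x_k)$ converges. If its limit were positive, $\|g_k\|$ would be bounded away from zero, and every iteration with a small enough radius would succeed. The radii would then be bounded below and $\sigma_k$ would diverge. Thus $z_k\to0$. □

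### A.2 Arrival at the manifold

Until the end of the proof of Theorem 1, $x_k=G^k(x_0)$. We write

$$u=g/\Delta,\qquad\nu=\max[\|u\|,\beta],\qquad e=u/\nu,$$

so that $s_k=-\Delta e_k$. For a large constant $R>4L$, let $k_0$ be the first index with $\|u_k\|\le R$.

**Lemma 6** *With $C$ independent of $R$,*

$$k_0\le\frac C\Delta,\qquad\sum_{k<k_0}\frac1{\|u_k\|}\le C\log\frac1\Delta,\qquad\sum_{k<k_0}\frac1{\|u_k\|^2}\le\frac CR,\tag{A.4}$$

*and $\|x_k-\Phi(x_0)\|\le C\|g_k\|$ for $k\le k_0$. The first $k_0$ steps pass the monotone test, and $\sum_{k<k_0}d_k=f(x_0)+O(\Delta)$.*

**Proof.** Take a compact neighbourhood, in the basin, of the closure of the steepest-descent paths from $B$. On it $\sqrt f$, $\|g\|$ and $\|x-\Phi(x)\|$ are comparable. For $k<k_0$ we have $f(x_{k+1})\le f(x_k)-\frac12\Delta\|g_k\|$, whence

$$\sqrt{f(x_{k+1})}\le\sqrt{f(x_k)}-c\Delta.$$

The orbit stays in this neighbourhood. Indeed, $G$ is Euler's scheme for the unit-speed path, which it follows until arbitrarily close to $\Phi(x_0)$. The remaining length is then at most $C\sqrt{f(x_k)}$.

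The displayed inequality gives $k_0\le C/\Delta$ and $\|u_k\|\ge c(R+k_0-k)$, which prove (A.4). Since $\Phi'g=0$, each step changes $\Phi$ by $O(\Delta^2)$. This yields the distance bound.

Finally, $d_k\ge R\Delta^2/2$, while the achieved and predicted decreases differ by at most $L\Delta^2$. The last two assertions follow. □

Beyond $k_0$, and while $y_k$ stays away from $\Gamma\setminus\Gamma_0$, Lemma 4 gives $f(x_k)\le C_0\Delta^2$ for a constant $C_0$, and $y_{k+1}-y_k=O(\Delta^2)$. Thus $u_k$ is bounded, and

$$u_{k+1}=u_k-Ae_k+O(\Delta),\qquad u_k=Az_k/\Delta+O(\Delta).\tag{A.5}$$

Here $A$ may be evaluated at any point of $\Gamma$ within $O(\Delta)$ of $y_k$.

Let $k_1$ be the first index with $\operatorname{dist}(x_k,\Gamma)\le\Delta$, and put $\chi=\operatorname{dist}(x_{k_1},\Gamma)/\Delta$. If there is no such index, put $\chi=0$.

**Lemma 7** *For almost every $x_0$, the difference $k_1-k_0$ stays bounded, and*

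$$u_k=\mu(\chi+k_1-k)\,w+o(1)\qquad(k_0\le k\le k_1),\tag{A.6}$$

*where $w$ is a unit eigenvector of $A=A(\Phi(x_0))$ for $\mu$. For random $x_0$, the pair $(x_0,\chi)$ converges in distribution to $(x_0,U)$, with $U$ uniform on $[0,1]$ and independent of $x_0$.*

**Proof.** *Direction of arrival.* Along a steepest-descent path we have $\dot g=-\nabla^2f\,g$, and the Hessian tends exponentially to $A$. By asymptotic integration, $g$ is asymptotic to a decaying exponential times an eigenvector of $A$. If the eigenvalue exceeds $\mu$, the path lies in the strong stable manifold of its limit, whose dimension is less than $q$ (Hartman, 1964, Chapters IX and X).

The map $\Phi$ is a submersion onto $\Gamma$, because it fixes $\Gamma$ and is invariant under the flow. Its fibres have dimension $q$. By Fubini's theorem, the eigenvalue is therefore $\mu$ for almost every $x_0$. Fix such a point.

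For $k<k_0$, the distance bound of Lemma 6 gives

$$u_{k+1}=(I-A/\|u_k\|)u_k+O(\Delta\|u_k\|),\qquad\Pi e_k=O(\|g_k\|).$$

Let $\theta_k$ be the norm of the component of $u_k$ for eigenvalues above $\mu$, divided by that of its component for $\mu$. If $\theta_k\le1$ and $\|g_k\|$ is small, then $\theta_{k+1}\le\theta_k+C\Delta$.

Given $\epsilon>0$, the orbit follows the path to a point where $\theta_k\le\epsilon$ and $\|g_k\|\le\epsilon$. At most $C\epsilon/\Delta$ steps then remain, so $\theta_{k_0}\to0$. By (A.5), each further step before $k_1$ reduces $\|z_k\|/\Delta$ by $1+o(1)$. This proves (A.6), for every fixed large $R$. The same argument applies to starting points $x_0+O(\Delta)$.

*Shifting the start.* Fix $t\in(0,1)$. Put $\tilde x_k=x_k+ts_k$, and let $x'_k$ be the orbit of $\tilde x_0$. For $k<k_0$, the second derivative of $t\mapsto e(x_k+ts_k)$ is $O(\|u_k\|^{-2})$. Linear interpolation therefore gives

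$$\|G(\tilde x_k)-\tilde x_{k+1}\|\le C\Delta\|u_k\|^{-2}.$$

Within $2\Delta$ of $x_k$ we have $\nabla^2f=A+O(\Delta\|u\|)$ and $\Pi e=O(\Delta\|u\|)$. Consequently

$$G'=I-H(A+\Pi)+O(\Delta),\qquad H=\|u\|^{-1}(I-\Pi)(I-ee^T)(I-\Pi).$$

The matrix $I-H(A+\Pi)$ is self-adjoint for the inner product defined by $A+\Pi$, with spectrum in $[0,1]$. So $G$ is $(1+C\Delta)$-Lipschitz there in the associated norm. Induction and (A.4) yield $\|x'_k-\tilde x_k\|\le C\Delta/R$ for $k\le k_0$.

Now apply (A.6) to both orbits at index $k_0$, using $2R$ for the second. As $\chi$ does not depend on $R$, we may then let $R\to\infty$ and obtain

$$\chi(\tilde x_0)=\chi(x_0)-t+o(1)\pmod1.$$

*Equidistribution.* Let $\varphi$ be continuous with compact support inside $B$, and let $j\ne0$ be an integer. Put $J=\int\varphi\exp(2\pi ij\chi)\,dx_0$. The map $x_0\mapsto\tilde x_0$ tends to the identity in $C^1$. A change of variables and dominated convergence give $J=\exp(-2\pi ijt)J+o(1)$.

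Choosing $t=1/(2|j|)$ shows that $J\to0$. This extends by density to $\varphi\in L^1(B)$, and Weyl's criterion completes the proof. □

### A.3 The oscillation

From now on $R$ is fixed. A *window* is a string of $N=\lceil\Delta^{-1/2}\rceil$ consecutive indices for which (A.5) applies. On a window, and for two indices beyond it, $y_k$ moves by $O(\Delta^{3/2})$. We may thus hold $A$, $\lambda$ and $v$ fixed there. Define

$$V_k=\frac{d_k-2f(x_k)}{\Delta^2},\qquad S_k=\nu_k+\nu_{k+1}.$$

Given a small $\epsilon>0$, call $k$ *regular* if $\|e_k+e_{k+1}\|\le\epsilon$. The next lemma shows that almost every step reverses the previous one. Its energy argument is in the spirit of Goles and Olivos (1980).

**Lemma 8** *We have*

$$V_{k+1}\ge V_k+\tfrac\beta2\|e_k+e_{k+1}\|^2-C\Delta,\tag{A.7}$$

*so a window contains at most $C/\epsilon^2$ irregular indices. A regular index satisfies $\|(A-S_kI)e_k\|\le C\epsilon$ and is of one of two types:*

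- *dominant, with $|S_k-\lambda|\le C\epsilon$ and $e_k=\pm v+O(\epsilon)$;*
- *subdominant, with $S_k\le\lambda-c$ and $|\langle e_k,v\rangle|\le C\epsilon$.*

*Consecutive regular indices have the same type. The constants do not depend on $\epsilon$.*

**Proof.** The step $-s_k$ is feasible for the next subproblem, whose objective is $\beta$-strongly convex. Hence

$$d_{k+1}\ge\langle g_{k+1},s_k\rangle-\tfrac\beta2\|s_k\|^2+\tfrac\beta2\|s_k+s_{k+1}\|^2.$$

Subtract $d_k=-\langle g_k,s_k\rangle-\frac\beta2\|s_k\|^2$ and use the trapezoidal rule

$$\langle g_k+g_{k+1},s_k\rangle=2f(x_{k+1})-2f(x_k)+O(\Delta^3).\tag{A.8}$$

This gives (A.7). The count follows because $V_k$ is bounded.

By (A.5), $(S_kI-A)e_k=\nu_{k+1}(e_k+e_{k+1})+O(\Delta)$, which gives the residual bound. If $S_k=2\beta$, this bound and AS.3 make $k$ subdominant. Otherwise one of $e_k$ and $e_{k+1}$ is a unit vector, so $\|e_k\|\ge1-\epsilon$ and $S_k$ is within $C\epsilon$ of an eigenvalue. Since $\lambda$ is simple, the two types follow. The claim about consecutive indices holds because $\|e_k+e_{k+1}\|\le\epsilon$. □

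Put $a_k=|\langle u_k,v(y_k)\rangle|$. Call $k$ *locked* if $\|u_k\|\le\lambda(y_k)-\beta/2$ and $a_k\ge\beta/2$. This notion does not involve $\epsilon$. Dominant indices are locked, because $\beta\le\nu_k\le S_k-\beta$.

We shall use the matrix

$$M_k=\Big(I-\frac A{\nu_k}\Big)\Big(I-\frac A{\nu_{k+1}}\Big)=I+\frac{A(A-S_kI)}{\nu_k\nu_{k+1}}.\tag{A.9}$$

At a subdominant index, its eigenvalue along $v$ is at least $1+2c_0$, for some $c_0>0$ independent of $\epsilon$.

**Lemma 9** *In a window starting at a locked index, the number of indices that are not dominant is at most a constant depending on $\epsilon$ but not on $\Delta$.*

**Proof.** By (A.5), $\|u_{k+1}\|\le\max[\|u_k\|,\lambda-\beta]+C\Delta$. So $\nu_k\le\lambda-\beta/3$ throughout the window. It follows that $a_{k+1}\ge2c_1a_k-C\Delta$ for some $c_1\in(0,1)$. At subdominant indices we also have $a_{k+2}\ge(1+2c_0)a_k-C\Delta$.

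Let $Q_0$ bound the number of irregular indices. There are at most $Q_0+1$ subdominant runs. While $a_k$ exceeds a fixed positive number, the terms $C\Delta$ can be absorbed. A single step then loses at most a factor $c_1$, and so does an entire subdominant run.

Counting from the latest locked index, induction gives $a_k\ge c_1^{2Q_0+2}\beta/2$ throughout. Since $a_k$ is bounded and grows geometrically along subdominant runs, these runs have bounded length. □

### A.4 Most orbits become locked

We now show that few orbits remain subdominant. The difficulty is that $G$ is neither injective nor everywhere nonsingular, so small sets may have much larger preimages.

Fix $\delta>0$, and let $D$ be the set of $x\in\mathcal T$ with $f(x)\le C_0\Delta^2$ and $\big|\|u(x)\|-\beta\big|\ge\delta$. For a symmetric matrix $M$ and $\omega>0$, let $D_M$ consist of the points $x\in D\cap G^{-1}(D)$ such that

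$$\|u(x)\|>\beta,\qquad\|(G^2)'(x)-M\|\le\omega,\qquad\|(M-I)z(x)\|\le\omega\Delta.\tag{A.10}$$

Let $D_M^k$ be the set of $x$ with $G^j(x)\in D_M$ for $0\le j<k$.

**Lemma 10** *For a small enough fixed $\omega$, all $1\le k\le N$ and all sets $W$ of volume at most one,*

1. $\operatorname{vol}(D\cap G^{-1}W)\le\Delta^{-C}\operatorname{vol}(W)^c$;
2. $\operatorname{vol}(D_M^k\cap G^{-k}W)\le\Delta^{-Ck}\operatorname{vol}(W)^{c/k}$;
3. $\operatorname{vol}(D_M^k)\le\Delta^{-C}\exp(-ck)$ *if* $\|M\|\ge1+c_0$.

**Proof.** The map $G$ is $C$-Lipschitz. Within $c\Delta$ of $D$ it is smooth, with $\|G''\|\le C/\Delta$.

*The singular set.* For $t\in(0,1]$, let $Z_t=\{x\in D:|\det G'(x)|\le t^n\}$. Where $\|u\|<\beta$, AS.3 gives $|\det G'|\ge\frac12$. Elsewhere

$$\det G'=\prod_i\big(1-\xi_i/\|u\|\big),$$

where the $\xi_i$ are the ordered eigenvalues of $(I-ee^T)\nabla^2f\,(I-ee^T)$. For small $t$, the set $Z_t$ is thus covered by $n$ sets $Z_{t,i}$ on which $\|u\|>\beta$ and $\big|\|u\|-\xi_i\big|\le Ct$.

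There is a constant $\theta\in(0,1)$ with the following property:

(∗) If $x,x'\in Z_{t,i}$ are $O(\Delta^2)$ apart, and the line joining them makes an angle at most $2\theta$ with $z(x)$, then $\|x-x'\|\le Ct$.

Indeed, let $\alpha z(x)$ be the component of $x'-x$ along $z(x)$. Then $u(x')=(1+\alpha)u(x)+O((\theta+\Delta)|\alpha|)$. So $\|u\|$ changes by at least $c|\alpha|$, whereas $e$, $\nabla^2f$ and hence $\xi_i$ change by $O((\theta+\Delta)|\alpha|)$. For small $\theta$, this forces $|\alpha|\le Ct$.

Fubini's theorem in cubes of side $\Delta^2$ now gives $\operatorname{vol}(Z_t)\le\Delta^{-C}t$. This bound is trivial when $t$ is not small.

*Nonsingular preimages.* Let $X$ be the set of points with $G^j(x)\in D\setminus Z_t$ for $j<k$. Along their orbits, the singular values of $G'$ are at least $ct^n$. On the intersection of $X$ with a cube of side $(t\Delta)^{Ck}$, Taylor's formula shows that $G^k$ multiplies distances by at least $(ct^n/2)^k$. Summing over cubes, with a larger $C$,

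$$\operatorname{vol}(X\cap G^{-k}W)\le(t\Delta)^{-Ck}\operatorname{vol}(W).\tag{A.11}$$

Taking $k=1$ and $t=\operatorname{vol}(W)^{1/(2C)}$, and adding $\operatorname{vol}(Z_t)$, proves assertion 1.

*Cones.* Suppose that no eigenvalue of $M$ has modulus in $(\alpha,\alpha+\gamma)$. Let $E$ be spanned by the eigenvectors whose eigenvalues have larger modulus, and write $w=w^E+w^\perp$. If $x\in D_M$ and $\|w\|\le\sqrt\omega\,\Delta$, then $w_+=G^2(x+w)-G^2(x)$ satisfies $\|w_+-Mw\|\le C\sqrt\omega\,\|w\|$. When $C\sqrt\omega\le\theta\gamma/4$, we deduce that $\|w^\perp\|\le\theta\|w^E\|$ implies

$$\|w_+^\perp\|\le\theta\|w_+^E\|\quad\text{and}\quad\|w_+^E\|\ge(\alpha+\gamma/2)\|w^E\|.\tag{A.12}$$

Any interval contains such a gap, of relative length $1/(n+1)$. So $\omega$ can be chosen independently of $M$.

*Assertion 2.* Choose the gap in $[\frac14,\frac12]$. By (A.10), $z(x)$ makes an angle $O(\omega)$ with $E$ for $x\in D_M$. Use cubes of side $\Delta^2C^{-k}$, whose first $k$ images have diameter $O(\Delta^2)$, and slice them parallel to $E$.

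Let $j<k$ be even. On the intersection of a slice with $D_M^k$, (A.12) shows that $x\mapsto(G^jx)^E$ multiplies distances by at least $2^{-j}$. It also shows that differences of images lie in the cone of slope $\theta$ about $E$.

Evaluate $z$ at one of these images. By (∗), the projections onto $E$ of the images lying in $Z_{t,i}$ meet each line parallel to $z^E$ in a set of diameter at most $Ct$. These projections therefore have measure at most $Ct$ in $E$, and their preimages in the slice have measure at most $C^kt$. Integrating over slices and summing over cubes,

$$\operatorname{vol}(D_M^k\cap G^{-j}Z_t)\le\Delta^{-Ck}t.$$

For odd $j$, apply this to $G(x)$ and use assertion 1, which gives $\Delta^{-Ck}t^c$. Together with (A.11), we obtain the bound $\Delta^{-Ck}\big(t^c+t^{-Ck}\operatorname{vol}(W)\big)$. Now take $t=\operatorname{vol}(W)^{1/(2Ck)}$.

*Assertion 3.* We compare two orbits, as Jin *et al.* (2017) do near saddle points. Choose the gap in $[1,1+c_0]$, so that $E\ne\{0\}$. By (A.10), $\|z^E\|\le C\omega\Delta$ on $D_M$.

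Take $x,x'\in D_M^k$ in one cube of side $\Delta^2$, with $x'-x\in E$. The projections of their orbits onto $\Gamma$ stay $O(\Delta^{3/2})$ apart. Hence $w_j=G^jx'-G^jx$ satisfies $\|w_j^E\|\le C\omega\Delta$ for $j<k$. Inside the cone this implies $\|w_j\|\le\sqrt\omega\,\Delta$, so (A.12) applies at each even $j$ by induction. Thus $\|x'-x\|\le C\exp(-ck)$, and Fubini's theorem concludes. □

**Lemma 11** *For random $x_0$, the window starting at $k_0$ contains a locked index with probability tending to one.*

**Proof.** *Staying in $D$.* By (A.5) and (A.6), for any bounded number of steps after $k_1$ the vectors $u_k$ are within $o(1)$ of multiples of $w$. Their norms follow the map

$$t\mapsto\big|t-\mu t/\max[t,\beta]\big|,\qquad\text{starting from }\mu\chi.$$

This map multiplies $t<\beta$ by $\mu/\beta-1>1$, and sends $t\in[\beta,\mu]$ to $\mu-t$. Except for countably many $\chi$, its orbit avoids $\beta$ and ends in a two-cycle inside $(\beta,\mu-\beta)$. On that cycle $V=t(\mu-t)/\mu-\beta/2>0$.

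These conditions are open in $(x_0,\chi)$. By Lemma 7, after discarding an arbitrarily small probability, we may assume the following for some fixed $\delta>0$. There is an index $k_2\le k_0+1/\delta$ such that the norms $\|u_k\|$ differ from $\beta$ by at least $2\delta$ up to $k_2$, and

$$V_{k_2}\ge0,\qquad b_{k_2}\ge\beta+2\delta,\qquad\text{where }b_k=\min[\|u_k\|,\|u_{k+1}\|].$$

By (A.7), $V_k\ge-o(1)$ in the rest of the window. Suppose that $b_k>\beta$, and put $\phi_k=\langle e_k,e_{k+1}\rangle$. Then (A.8) gives

$$0\le2f(x_{k+1})/\Delta^2=-V_k-\beta/2-\phi_k\|u_{k+1}\|+O(\Delta),$$

so $\phi_k\in[-1,0]$. By (A.5) and the symmetry of $A$,

$$\|u_{k+2}\|\ge\langle u_{k+2},e_k\rangle=(1+\phi_k)\|u_{k+1}\|-\phi_k\|u_k\|+O(\Delta).$$

Hence $b_{k+1}\ge b_k-C\Delta$. By induction, $b_k\ge\beta+\delta$ from $k_2$ to the end of the window, and the orbit stays in $D$.

*Splitting the window.* The sequences $V_k+C\Delta(k-k_2)$ and $b_k+C\Delta(k-k_2)$ are bounded and nondecreasing for $k\ge k_2$. The window therefore splits into at most $Q=Q(\epsilon,\delta)$ pieces. Each is either a single index, or a run of regular indices $k\ge k_2$ on which $V_k$ and $b_k$ vary by at most $2\epsilon$.

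On a run, Lemma 8 gives $(I-e_ke_k^T)A=A-S_ke_ke_k^T+O(\epsilon)$. Multiplying two consecutive Jacobians, the rank-one terms cancel. With (A.5) and (A.9), we find

$$(G^2)'(x_k)=M_k+O(\epsilon),\qquad(M_k-I)z_k=O(\epsilon\Delta).$$

Moreover $2f(x_k)/\Delta^2=\nu_k^2/S_k+O(\epsilon)$, so that

$$V_k+\beta/2=(\nu_k^{-1}+\nu_{k+1}^{-1})^{-1}+O(\epsilon).$$

Thus $V_k$ and $b_k$ determine the unordered pair $\{\nu_k,\nu_{k+1}\}$, and hence $M_k$, up to $O(\epsilon)$. Fix $\epsilon$ small compared with $\omega$. Each run then lies in a set $D_M$, with $M$ taken from a fixed finite net. If no index is locked, all runs are subdominant, and $\|M\|\ge1+c_0$.

*Estimating the volume.* Put $\ell=\log(1/\Delta)$ and $K_i=\ell^{(Q+3)^i}$. Since $QK_Q<N$, there is a first $i\ge1$ for which piece $i$ is longer than $K_i$. With $K=K_{i-1}\ge\ell$, this piece is a run longer than $K^{Q+3}$, and all earlier pieces have length at most $K$.

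By assertion 3 of Lemma 10, the possible initial points of this run have volume at most $\exp(-cK^{Q+3})$. By assertions 1 and 2, pulling back through one earlier piece changes a bound $\exp(-t)$ into $\exp(-ct/K+CK\ell)$. After at most $Q-1$ such operations, the bound is at most $\exp(-cK^4)$.

The lengths and matrices can be chosen in only polynomially many ways in $1/\Delta$. So the points $x_{k_0}$ of the orbits that do not lock have volume at most $\exp(-\ell^2)$.

Finally, $G$ is injective where $\|u\|>R$, because $G(x)=G(x')$ implies $\|x-x'\|\le(2L/R)\|x-x'\|$ there. By (A.4),

$$|\det(G^{k_0})'|\ge\prod_{k<k_0}(1-L/\|u_k\|)^n\ge\Delta^C.$$

Summing over the $O(1/\Delta)$ values of $k_0$, the corresponding starting points have volume tending to zero. □

### A.5 The limit laws

**Proof of Theorem 1.** By Lemma 11, we may assume that the orbit locks within its first window. Apply Lemma 9 repeatedly, restarting each time at the last dominant index. For fixed $\epsilon$, only $o(\Delta^{-2})$ indices up to $T/\Delta^2$ fail to be dominant, as long as $y_k$ stays away from $\Gamma\setminus\Gamma_0$.

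At a dominant index, $z_k=\pm\Delta\nu_kv/\lambda+O(\epsilon\Delta)$. First-order perturbation of the simple eigenvalue gives $\Pi\nabla^3f[v,v]=\nabla_\Gamma\lambda$. For two consecutive dominant indices, (A.1) with $t=1/\nu_k$ and the relation $S_k=\lambda+O(\epsilon)$ therefore yield

$$y_{k+2}-y_k=-\tfrac12\Delta^2\nabla_\Gamma\log\lambda+O(\epsilon\Delta^2).$$

Since $d_k=\Delta^2(\nu_k-\beta/2)\|e_k\|^2$, we also have

$$d_k+d_{k+1}=\Delta^2(\lambda-\beta)+O(\epsilon\Delta^2).$$

Every other step after $k_0$ contributes $O(\Delta^2)$ to either quantity, and Lemma 6 supplies the initial values. Gronwall's inequality gives both approximations with error $O(\epsilon)+o(1)$. In particular, $y_k$ does stay away from $\Gamma\setminus\Gamma_0$. As $\epsilon$ is arbitrary and $z_k=O(\Delta)$, the theorem follows. □

**Proof of Theorem 2.** Suppose first that $\tau>0$. Fix $0<t<\min[\tau,T]$ and put $K=\lfloor t/\Delta^2\rfloor\le p$. Up to iteration $K$, the reference is $x_0$.

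The first $k_0$ steps succeed by Lemma 6. When the orbit locks, the later steps up to $K$ also succeed, because

$$f(x_{k+1})+\eta_1\sum_{j\le k}d_j\le\eta_1\Sigma(t)+o(1)<f(x_0).$$

Thus $y_K=Y(t)+o(1)$ and $\sigma_K=\Sigma(t)+o(1)$.

If $\tau\ge T$, then (A.3) shows that Lemma 5 applies with $\epsilon=C(T-t)+o(1)$. Let $t\uparrow T$.

If $\tau<T$, consider the next $k_0+p-K$ successful iterations. By Lemma 4, they keep $f\le C\Delta^2$ and move $y$ by at most $C(\tau-t)+o(1)$, whatever the radii. If fewer occur, the algorithm has stopped on $\Gamma$. Otherwise every iterate still in memory has value $O(\Delta^2)$, and Lemma 5 applies with $\epsilon=C\Delta^2$. Let $t\uparrow\tau$.

For $\tau=0$, use this last argument with $K=k_0$. It needs only Lemmas 4–6, which hold for every $x_0$. □

**Proof of Theorem 3.** Let $K$ be the first index at which the orbit of $G$ completes $h$ consecutive non-records. Then $K>k_0$. Before $K$ the reference is $x_0$, and after a reset at $K$ its value is $O(\Delta^2)$. When the orbit locks, the preceding proof therefore gives

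$$x_\infty=Y(\min[K\Delta^2,T])+o(1).\tag{A.13}$$

Put $\psi=|1-2\chi|$. By Lemma 7, $\psi$ is asymptotically uniform and independent of $x_0$. The point $Y(T_\psi)$ is continuous in $(x_0,\psi)$, because either $Y$ is constant or $\lambda(Y)$ is strictly decreasing. It therefore suffices to show that $x_\infty-Y(T_\psi)\to0$ in probability.

For this, fix $x_0$ satisfying (A.6). Take any sequence $\Delta\to0$ along which the orbit locks and $\psi$ has a limit in $(0,1)$, still denoted by $\psi$. Put $\kappa=\|\nabla_\Gamma\log\lambda\|$. If $\kappa(Y(0))=0$, then $Y$ is constant and (A.13) suffices. Otherwise $\kappa$ is bounded away from zero on $Y([0,T])$.

*No reset occurs before $T_\psi$.* Write $\zeta_k=\|z_k\|/\Delta$. By (A.5) and (A.6), all iterates are records up to an index, equal to $k_1$ or $k_1+1$, at which $\zeta_k=(1-\psi)/2+o(1)$.

Suppose that $\zeta_k\le\frac12$ and that $\lambda\zeta_k$ exceeds $\beta$ by a fixed margin. The next two steps then have length $\Delta$. The tangential and normal components of $g$ have norms in the ratio $\frac12\kappa\|z\|+O(\|z\|^2)$. The tangential part of a step is $O(\Delta^2)$, and changes the distance to $\Gamma$ by $O(\Delta^4)$. Each of the two steps therefore crosses $\Gamma$, with

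$$\zeta_{j+1}=1-\zeta_j-\tfrac18\kappa^2\zeta_j^2\Delta^2+O(\Delta^3).$$

Composing them and using (A.1), we obtain

$$\zeta_{k+2}=\zeta_k-\tfrac18\kappa^2(1-2\zeta_k)\Delta^2+O(\Delta^3),$$

$$\lambda(y_{k+2})=\lambda(y_k)\big(1-\tfrac12\kappa^2\Delta^2\big)+O(\Delta^3).$$

Hence $\lambda(1-2\zeta)^2$ changes by $O(\Delta^3)$ in two steps, and by $O(\Delta)$ in total. At the lower points of the oscillation, this gives

$$2\lambda\zeta_k=\lambda-\psi\sqrt{\lambda_0\lambda}+o(1).\tag{A.14}$$

By (4.1), the supposed margin thus persists up to any fixed time $t<T_\psi$.

In terms of the signed distance $z$, the function $f$ equals $\frac12\lambda(y)z^2$ plus $z^3$ times a smooth function. The points $x_k$ and $x_{k+2}$ lie on the same side of $\Gamma$, so the recurrences give

$$f(x_{k+2})-f(x_k)=-\tfrac18\lambda\kappa^2\zeta_k\Delta^4+O(\Delta^5)<0.$$

The intermediate iterate is higher than $x_k$, since $1-2\zeta_k\ge\psi-o(1)>0$. Every second iterate is therefore a record. As $h\ge2$, we conclude that $\liminf K\Delta^2\ge T_\psi$.

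*A reset occurs by $T_\psi+o(1)$.* Suppose that $T_\psi<T$. By (A.14), or directly at arrival if $T_\psi=0$, the lowest value of $f/\Delta^2$ attained by time $T_\psi+o(1)$ is at most

$$\frac{\beta^2}{2\lambda(Y(T_\psi))}+o(1).$$

Fix $t\in(T_\psi,T)$. Lemma 9 provides $h$ consecutive dominant indices with $k\Delta^2=t+o(1)$. At these indices,

$$\frac{f(x_k)}{\Delta^2}=\frac{\nu_k^2}{2\lambda}+O(\epsilon)\ge\frac{\beta^2}{2\lambda(Y(t))}-O(\epsilon).$$

Since $\lambda(Y(t))<\lambda(Y(T_\psi))$, none of them is a record when $\epsilon$ is small. Letting $t\downarrow T_\psi$ gives $\limsup K\Delta^2\le T_\psi$.

With (A.13), the two bounds give $x_\infty\to Y(T_\psi)$ along the chosen sequence. Lemmas 7 and 11 and dominated convergence then yield the required convergence in probability. □
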